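# Uniformly Random Consistent Halfspaces over Large Grids: Query Complexity and Hardness of Sampling

Claude

*Autonomous unpublished manuscript*

# Abstract

There are two natural ways to draw a random halfspace over $\{0,1,\ldots,n-1\}^d$ that is consistent with given examples. The RCH-oracle draws a uniform weight vector, and the $\mathrm{RCH}_C$-oracle draws a uniform function from the finite class. With one call to the first oracle in each trial, $2^{O(d)}\log n$ equivalence queries are known to suffice. We ask what a few calls to the second oracle can achieve.

We show that if $k\le d/135$ and $n$ is large enough in terms of $d$, then querying the majority of $k$ outputs of the $\mathrm{RCH}_C$-oracle takes $n^{\Theta(d/k)}$ expected queries in the worst case. Hence, in fixed dimension $d\geq 135$, the randomized Halving algorithm needs $\Theta(d)$ calls in each trial to learn with $poly(\log n)$ queries.

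We also show that for every fixed $d\ge 90$ the $\mathrm{RCH}_C$-oracle cannot be simulated in polynomial time, even within total variation distance $1/2$, unless NP = RP.

Both lower bounds come from one construction. On a large grid, a number of examples that depends only on $d$ can force a uniform consistent halfspace to encode, with high probability, a uniform solution of a given solvable system of linear inequalities and divisibilities in $\Omega(d)$ bounded variables.

# Chapter 1. Introduction

Let $[n]=\{0,1,\ldots,n-1\}$. We study the class $C=\mathrm{HS}_n^d$ of functions

$$f_{w,t}(x)=\begin{cases}1 & w^Tx\ge t\\ 0&\text{otherwise}\end{cases}$$

on $[n]^d$, where $w\in\Re^d$ and $t\in\Re$. A learner tries to identify a target in $C$ by proposing hypotheses, and a teacher answers each wrong hypothesis with a counterexample.

Wattad [W06] studied learners that build their hypotheses from two oracles (see also [BW06]). The RCH-oracle picks $(w,t)$ uniformly from the consistent part of a fixed box. The $\mathrm{RCH}_C$-oracle picks a uniform consistent member of $C$. The second is the oracle of the randomized Halving algorithm, and the first serves as its efficient substitute.

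The lower bounds in [W06] for a small number of calls all concern the substitute. One might expect the exactly uniform oracle to do at least as well, since progress is measured by the number of consistent functions. We show that it can do exponentially worse. In every fixed dimension $d\ge135$, one call to the RCH-oracle in each trial gives $O(\log n)$ queries, while one call to the $\mathrm{RCH}_C$-oracle gives $n^{\Theta(d)}$.

The rest of this chapter contains the tools and the model. Chapter 2 compares our results with earlier ones. Chapter 3 gives the upper bound and Chapter 4 the main construction. We apply the construction to the simulation of the oracle in Chapter 5 and to the query complexity in Chapter 6. Chapter 7 lists open problems.

## 1.1 Preliminaries

We write $[a..b]$ for the integers from $a$ to $b$, and $[P]$ for the truth value of a statement $P$. The constants in $O_d$ and $\Omega_d$ may depend on $d$. Throughout, $n\ge2$.

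### 1.1.1 Halfspaces

**Lemma 1.** *([C65]) There are at most $2p^m$ halfspaces over any set of $p$ points in $\Re^m$. In particular, $|\mathrm{HS}_n^d|\le 2n^{d^2}$.*

**Lemma 2.** *([BHPT01], Theorem 3) For $m\ge2$ and large $H$, the integer points of Euclidean norm at most $H$ in $\Re^m$ span $\Omega_m(H^{m(m-1)})$ different linear subspaces of dimension $m-1$.*

If $w$ is the normal of such a subspace and $f(c)=[w^Tc\ge0]$, then the subspace is spanned by the points $c\in[-H..H]^m$ with $f(c)=f(-c)=1$. So there are $\Omega_m(H^{m(m-1)})$ different functions $[w^Tc\ge0]$ on $[-H..H]^m$.

**Lemma 3.** *([VC71], [LLS01]) There is an absolute constant $c_1$ with the following property. Consider a distribution on a finite set and a family of subsets of VC-dimension at most $\Delta$, where $\Delta\ge1$. With probability at least $1/2$, in a sample of $k\ge c_1\Delta$ independent points, the frequency of every set in the family is within $1/4$ of its probability.*

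We will apply this to the sets $\{f\in C\mid f(x)=1\}$, $x\in[n]^d$. They are halfspaces in the coordinates $(w,t)$, so we may take $\Delta=d+2$.

### 1.1.2 Arithmetic

**Lemma 4.** *([MA78]; [GJ79], problem AN8) Given positive integers $\alpha,\beta,\gamma$ in binary, it is NP-complete to decide whether $\alpha y^2+\beta w=\gamma$ has a solution in positive integers $y,w$.*

The next lemma is a bounded form of the classical definition of multiplication by divisibility [R49, L81].

**Lemma 5.** *Let $x,y,z,M$ be positive integers with $y\le M\le x$ and $z\le Mx$. Then $z=xy$ if and only if $x\mid z$ and $(x+1)\mid(z+y)$.*

**Proof.** If $z=xy$ then both divisibilities hold. Conversely, let $z=\kappa x$, so $1\le\kappa\le M$. Since $z+y=\kappa(x+1)+(y-\kappa)$, the number $x+1$ divides $y-\kappa$. As $|y-\kappa|<x+1$, we get $\kappa=y$. □

## 1.2 Learning Model and Definitions

We use exact learning with equivalence queries [A88]. The target $f\in C$ is fixed in advance. In each *trial* the learner asks $\mathrm{EQ}(g)$ for a boolean function $g$. The teacher answers "Yes" if $g=f$. Otherwise it returns an example $(x,f(x))$ of its choice with $g(x)\neq f(x)$.

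For a set $S$ of examples, $V(S)$ is the set of functions in $C$ that are consistent with $S$. The $\mathrm{RCH}_C$-oracle returns a uniform element of $V(S)$. The function $Maj(f_1,\ldots,f_k)$ is $1$ exactly where at least half of the $f_i$ are $1$.

> Algorithm **RanHalv**$(k)$
>
> 1. $S\leftarrow\emptyset$.
> 2. Draw $f_1,\ldots,f_k$ independently and uniformly from $V(S)$.
> 3. Ask $\mathrm{EQ}(g)$ for $g=Maj(f_1,\ldots,f_k)$.
> 4. If the answer is "Yes", output $g$. Otherwise add the counterexample to $S$ and go to 2.

Figure 1.1: Randomized Halving with $k$ calls in each trial.

Let $T_k(d,n)$ be the expected number of queries of **RanHalv**$(k)$, maximized over targets and teachers.

We let the teacher see the list $f_1,\ldots,f_k$. This gives it no extra power. A teacher that sees only the function $g$ can draw a list from the conditional distribution given $g$ and $S$. The distribution of the run does not change, because the learner never uses its list again.

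# Chapter 2. Old and New Results

The Halving algorithm [A88, L88] learns $C$ with $\log_2|C|=O(d^2\log n)$ queries, and Maass and Turán [MT94] showed that this order is optimal. Its randomized version is due to Bshouty, Cleve, Gavaldà, Kannan and Tamon [BC+96], and uses $O(d\log n)$ calls to the $\mathrm{RCH}_C$-oracle in each trial. Wattad reduced this to $O(d\min(\log d,\log n))$ calls ([W06], Theorem 9).

For a learner that queries a single consistent halfspace, [W06] gives two results. An arbitrary choice may cost $n^d$ queries (Theorem 21). A choice made by the RCH-oracle costs at most $4^d\,poly(d)\log n$ expected queries (Theorem 22). A uniform consistent member of $C$ is also known to work well in online learning when the sequence of points is fixed in advance, where it makes $O(\log|C|)$ expected mistakes [M91].

Against an adaptive teacher, the strongest lower bound we know for fixed $d\geq 3$ comes from teaching sets. If $t$ halfspaces differ from the target in exactly one point each, then a counterexample eliminates at most one of them, and **RanHalv**$(1)$ needs $\Omega(t)$ expected queries. The largest such $t$ is $\Theta_d(\log^{d-2}n)$ [SZ98, CZ16]. So this argument cannot go beyond a polynomial in $\log n$.

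We prove that for $h=\lceil k/2\rceil\le d/135$ and $n\ge n_0(d)$,

$$n^{d/(21600\,h)}\ \le\ T_k(d,n)\ \le\ O\!\left(n^{d/h}\,d^2\log n\right). \tag{2.1}$$

For $k=1$ this says that, up to a constant factor in the exponent, a uniform consistent halfspace is no better than an arbitrary one. On the other hand, $O(d)$ calls give $O(d^2\log n)$ queries. The upper bounds follow by standard arguments, and our contribution is the lower bound.

The third open problem in [W06] is to simulate the $\mathrm{RCH}_C$-oracle in polynomial time. Wu and Santhanam [WS19] studied the sampling of labellings of an explicitly listed point set, but here such a list has $n^d$ entries. We prove that time $poly(|S|,\log n)$ is impossible for every fixed $d\ge90$, unless NP = RP.

The construction behind both results makes the *number* of consistent halfspaces detect divisibility. Suppose a hyperplane passes close to a large block of grid points. Then a small perturbation can split the block in many ways, and the $\mathrm{RCH}_C$-oracle counts each way separately. We arrange that such a split becomes possible when one weight is nearly an integer multiple of another. The uniform distribution then concentrates on weights that satisfy all the prescribed divisibilities.

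We use three older ideas. The Cayley embedding (see [HRS00]) places several point sets in one space. Lipshitz [L81] combined divisibilities with Lemma 4 to get NP-hardness in a fixed number of variables. The neighborliness of the moment curve [G63] lets us cut off several points at once.

We have not optimized the constants. The lower bounds say nothing about small $d$ or about the boolean cube, and (2.1) concerns only the majority rule.

# Chapter 3. The Upper Bound

**Theorem 6.** *For all $k\ge1$ and $h=\lceil k/2\rceil$ we have $T_k(d,n)=O(n^{d/h}d^2\log n)$. If $k\ge c_1(d+2)$ then $T_k(d,n)=O(d^2\log n)$.*

**Proof.** Fix $\delta>0$. In a given trial, call a pair $(x,b)$ *rare* if fewer than $\delta|V(S)|$ functions in $V(S)$ have value $b$ at $x$. Call the trial *good* if no pair $(x,g(x))$ is rare.

A good trial either ends the algorithm or multiplies $|V(S)|$ by at most $1-\delta$. So there are at most $1+\delta^{-1}\ln|C|$ good trials. If every trial is good with conditional probability at least $1/2$, then by Lemma 1,

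$$T_k(d,n)\le 2+2\delta^{-1}\ln|C|=O(\delta^{-1}d^2\log n).$$

At every point, at least $h$ of the $f_i$ agree with $g$. So a trial fails to be good with probability at most $2n^d\,2^k\delta^h\le2n^d(4\delta)^h$. This is $1/2$ for $\delta=\frac14(4n^d)^{-1/h}$, which proves the first bound. If $k\ge c_1(d+2)$, then Lemma 3 allows $\delta=1/4$. □

# Chapter 4. Encoding Arithmetic in a Random Consistent Halfspace

**Definition 1.** *An $(m,R)$-system has variables $a=(a_1,\ldots,a_m)\in[1..R]^m$. It consists of at most $2m$ inequalities $g_0+g^Ta\ge0$ with all coefficients in $[-R..R]$, and at most $m$ conditions of the form $a_q\mid a_p$.*

In this chapter we prove the following.

**Theorem 7.** *Let $m\ge3$, $d\ge15m$, $R\ge R_0(m)$ and $n\ge R^{10}$. For every $(m,R)$-system with solution set $U$ there are a set $S_0$ of $O_d(1)$ examples in $[n]^d$ and a partition*

$$V(S_0)=V_*\cup\bigcup_{a\in U}V_a$$

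*with the following properties.*

1. *If $U\ne\emptyset$, then all the sets $V_a$ have the same size $Z\ge1$, and $|V_*|\le R^{-m}Z$.*
2. *For every $(c_0,c)\in[-R..R]^{m+1}$ there is a grid point $x(c_0,c)$ such that, for all $a\in U$, every $f\in V_a$ has value $1$ there if $c_0+c^Ta\ge2$, and value $0$ if $c_0+c^Ta\le-2$.*
3. *Let $B=\lfloor\log_2R\rfloor$. There are further grid points $x^{sp}_1,\ldots,x^{sp}_{2^B}$ such that every $f\in V(S_0)$ satisfies $f(x^{sp}_i)=[i\ge\nu]$ for some $\nu\in[1..2^B]$, called the position of $f$. Changing the position arbitrarily, and keeping all other values of $f$, gives a function in the same part.*
4. *For fixed $d$, one can compute $S_0$ in time $poly(\log n)$. One can find the part that contains a given $f\in V(S_0)$ in time $poly(\log n)$ by evaluating $f$.*

Property 1 is the main one. Properties 2 and 3 will supply the teacher with counterexamples.

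## 4.1 Layers

A *box* in $\mathbb Z^N$ is a product of integer intervals. Let $X_1,\ldots,X_L$ be boxes, which we call *layers*. A *layered halfspace* is a function on their disjoint union of the form

$$(j,c)\mapsto[\omega^Tc\ge t_j],\qquad c\in X_j.$$

The layers share the weight vector $\omega\in\Re^N$, and each has its own threshold.

**Lemma 8.** *Suppose all sides of the boxes have length at most $n-1$, and $d\ge L+2N$. There are an injection $\iota$ of their disjoint union into $[n]^d$ and a set $S_1$ of $O_d(1)$ examples such that $f\mapsto f\circ\iota$ is a bijection from $V(S_1)$ onto the layered halfspaces. For fixed $d$, both $\iota$ and $S_1$ are computable in polynomial time.*

**Proof.** Let $X_j=\prod_i[\alpha_{ji}..\beta_{ji}]$. Write a grid point as $(s,x,x',x'')$, where the parts have $L$, $N$, $N$ and $d-L-2N$ coordinates. Define

$$\iota(j,c)=(e_j,\ c-\alpha_j,\ \beta_j-c,\ 0),$$

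where $e_j$ is the $j$th unit vector. The image of $\iota$ is the set of common zeros in the grid of the integer affine functions

$$E_0=\sum_js_j-1,\qquad E_i=x_i+x_i'-\sum_js_j(\beta_{ji}-\alpha_{ji})\quad(1\le i\le N),\qquad E_{N+1}=\sum_ix''_i.$$

Label every other grid point $1$ if its first nonzero $E_i$ is positive, and $0$ if it is negative.

An affine function $\phi$ on $\Re^d$ restricts on the image to a function $\omega^Tc-t_j$, and every choice of $\omega,t_1,\ldots,t_L$ arises in this way. For large $\Gamma$, the function $\phi+\sum_i\Gamma^{N+2-i}E_i$ equals $\phi$ on the image and has the prescribed signs elsewhere. So restriction is a bijection from the halfspaces with the prescribed labels onto the layered halfspaces.

It remains to force these labels with few examples. The points outside the image fall into the pieces

$$\{\pm E_0\ge1\}\qquad\text{and}\qquad\{s=e_j,\ E_1=\cdots=E_{i-1}=0,\ \pm E_i\ge1\},$$

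and the label is constant on each piece. Each piece is the set of grid points in a product of polytopes. Every factor is a point, a cube, or a cube cut by one constraint that compares the sum of its coordinates with an integer. The vertices of such a factor lie on edges of the cube, so they are integral and their number is $O_d(1)$.

Let $S_1$ consist of the vertices of all these products, with their labels. A halfspace that is constant on the vertices of a polytope is constant on the polytope, so $S_1$ forces all the labels. □

## 4.2 The Construction

Put $a_0=1$ and add the trivial conditions $a_0\mid a_i$ to the system. List all the divisibility conditions as $a_{q(j)}\mid a_{p(j)}$, $j=1,\ldots,J$. Here $J\le2m$, and we list the trivial ones first, so $q(i)=0$ and $p(i)=i$ for $i\le m$. Let

$$H=4R,\qquad H_0=mHR+1,\qquad K=4mH,\qquad W=R^8,\qquad Y=[0..W]^m.$$

The coordinates of $\omega$ are named

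$$u_0,\quad u=(u_1,\ldots,u_m),\quad \tau_1,\ldots,\tau_J,\quad \epsilon,\quad v=(v_1,\ldots,v_m),\quad\rho .$$

We identify a point $c$ of a layer with the linear form $\omega^Tc$. The layers, and the examples that we place in them, are as follows.

**Tie layers**, one for each $j$. The points are $b_1\tau_j+b_2u_{p(j)}+b_3\epsilon$ with $b\in\{0,1\}^3$. All eight are examples, with label $[b_1+b_2+b_3\ge2]$.

**Comb layers**, one for each $j$, with threshold $t_j$. The points are

$$-b\tau_j+\kappa u_{q(j)}+y^Tv,\qquad b\in\{0,1\},\quad\kappa\in[0..R],\quad y\in Y.$$

The point $0$ is a negative example, and $v_1,\ldots,v_m$ are positive examples.

**Scale layer.** The points are $\sum_{i=0}^mb_iu_i+s\epsilon+y^Tv$ with $b_i\in\{0,1\}$, $s\in[0..K]$ and $y\in[0..KW]^m$. The point $K\epsilon+KW\sum_iv_i$ is a negative example, and $u_0,\ldots,u_m$ are positive examples.

**Test layer**, with threshold $t_0$. The points are $c_0u_0+c^Tu$ with $c_0\in[-H_0..H_0]$ and $c\in[-H..H]^m$. The point $-u_0$ is a negative example and $u_0$ is a positive example. For each inequality of the system, $(4g_0+2)u_0+4g^Tu$ is a positive example.

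**Spare layer.** The points are $i\rho$ with $i\in[0..2^B]$. The point $0$ is a negative example and $2^B\rho$ is a positive example.

We have $L=2J+3$ and $N=2m+J+3$, so $L+2N\le12m+9\le d$. For large $R$ all sides are shorter than $R^{10}$. So Lemma 8 applies. We let $S_0$ be $S_1$ together with the images of the examples above, and we identify $V(S_0)$ with the layered halfspaces that are consistent with these examples.

Take $f\in V(S_0)$ and any weights and thresholds that represent it. Put $\lambda=W\sum_iv_i$. The tie, comb and scale examples give, in this order,

$$|\tau_j-u_{p(j)}|<\epsilon,\qquad 0<t_j\le\min_iv_i\le\lambda,\qquad K(\epsilon+\lambda)<\min_{0\le i\le m}u_i \tag{4.1}$$

for $1\le j\le J$. In particular $u_0>0$, and we normalize $u_0=1$. Then $\epsilon+\lambda<1/K$, and the test examples give $-1<t_0\le1$.

All functions in $V(S_0)$ agree on the tie layers. By (4.1) they also agree on the scale layer, where the label is $[b\neq0]$. They agree as well on the points with $b=0$ of each comb, where only the origin is negative.

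The points of comb $j$ with $b=1$ and a given $\kappa$ form a copy of $Y$, which we call *tooth* $\kappa$. On this tooth $f$ is

$$[y^Tv\ge\theta],\qquad\text{where }\theta=\tau_j+t_j-\kappa u_{q(j)}.$$

We say that the tooth is *split* if this function is not constant, that is, if $0<\theta\le\lambda$. Since $u_{q(j)}>\lambda$, the teeth come in the following order as $\kappa$ grows: teeth that are identically $0$, then at most one split tooth, then teeth that are identically $1$.

If tooth $\kappa$ is split, then $|\theta-t_j|<\lambda$, and (4.1) gives

$$|u_{p(j)}-\kappa u_{q(j)}|<\epsilon+\lambda<1/K. \tag{4.2}$$

Here $\kappa\ne0$, because $u_{p(j)}>\epsilon+\lambda$.

**Lemma 9.** *Suppose every comb has a split tooth. For $i\le m$ let $a_i$ be the split tooth of comb $i$, and let $\delta=u-a$. Then $a\in U$, $\|\delta\|_\infty\le1/K$, and the split tooth of comb $j$ is $a_{p(j)}/a_{q(j)}$. The label of the test point $(c_0,c)$ is*

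$$[\sigma+c^T\delta\ge t_0],\qquad\text{where }\sigma=c_0+c^Ta. \tag{4.3}$$

*This label is $1$ if $\sigma\ge2$ and $0$ if $\sigma\le-2$.*

**Proof.** By (4.2) for the first $m$ combs, $a\in[1..R]^m$ and $\|\delta\|_\infty\le1/K$. If $\kappa$ is the split tooth of comb $j$, then

$$|a_{p(j)}-\kappa a_{q(j)}|<(R+2)/K<1.$$

The left side is an integer, so $a_{p(j)}=\kappa a_{q(j)}$.

Formula (4.3) is the definition of the label. The last statement follows from $|c^T\delta|\le mH/K=1/4$ and $|t_0|\le1$.

If $a$ violated an inequality of the system, the corresponding positive example would have $\sigma=4(g_0+g^Ta)+2\le-2$, which is impossible. So $a\in U$. □

Let $V_a$ be the set of functions in $V(S_0)$ in which every comb has a split tooth and the first $m$ split teeth are $a_1,\ldots,a_m$. Let $V_*$ be the set of functions in which some comb has no split tooth. By Lemma 9, these sets form a partition of the required form.

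## 4.3 Counting the Halfspaces

Let $Q$ be the number of functions on $\{-1,0,1\}\times[-H..H]^m$ of the form

$$(\sigma,c)\mapsto[\sigma+c^T\delta\ge t],\qquad\|\delta\|_\infty\le1/K,\quad -1<t\le1 .$$

Taking $t=0$ and restricting to $\sigma=0$, we get from Lemma 2 that

$$Q=\Omega_m(R^{m(m-1)}). \tag{4.4}$$

Let $P_i$ be the number of tuples $([y^Tv\ge\theta_1],\ldots,[y^Tv\ge\theta_i])$ of nonconstant functions on $Y$ that have a common positive vector $v$, with $P_0=1$. In any such representation we can lower the thresholds slightly and then perturb $v$ so that $y^Tv$ is injective on $Y$. The tuple then has at least $|Y|-1$ extensions. Therefore

$$P_{i+1}\ge(|Y|-1)P_i\ge R^{8m}P_i. \tag{4.5}$$

**Lemma 10.** *For every $a\in U$ we have $|V_a|=2^BQP_J$.*

**Proof.** To $f\in V_a$ we associate three objects:

- its restriction to the spare layer, which is $[i\ge\nu]$ for some $\nu\in[1..2^B]$;
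- the function (4.3) for $\sigma\in\{-1,0,1\}$;
- the tuple of its restrictions to the $J$ split teeth.

The second object is determined by $f$, since $c_0=\sigma-c^Ta$ always lies in $[-H_0..H_0]$. By Lemma 9 and the discussion before it, the three objects determine $f$. So it is enough to show that all $2^BQP_J$ combinations occur.

The weight $\rho$ appears only in the spare layer, so $\nu$ can be chosen freely. Let the second object be given by $(\delta,t)$ and the third by $(\hat v,\theta_1,\ldots,\theta_J)$. Let $\sigma_0$ be an integer nearest to $t$, and let $\kappa_j=a_{p(j)}/a_{q(j)}$. For small $\mu>0$ put

$$u_0=1,\qquad u=a+\mu\delta,\qquad t_0=\sigma_0+\mu(t-\sigma_0),\qquad \epsilon=\frac1{4K},$$

$$v=\mu\hat v,\qquad t_j=\mu\min_i\hat v_i,\qquad\tau_j=\kappa_ju_{q(j)}+\mu\theta_j-t_j .$$

We have $-1<t_0\le1$, and the pair $(\mu\delta,t_0)$ gives the same function as $(\delta,t)$. Indeed, for $\sigma=\sigma_0$ the inequality is only rescaled. For $\sigma\ne\sigma_0$ both labels equal $[\sigma>\sigma_0]$, since $|t-\sigma_0|+|c^T\delta|\le3/4$. The test examples hold because $a\in U$.

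The comb examples hold by the choice of $t_j$, and tooth $\kappa_j$ of comb $j$ carries the function $[y^T\hat v\ge\theta_j]$.

As $\mu\to0$ we have $u\to a$, $\tau_j\to a_{p(j)}$ and $v\to0$. So for small $\mu$ the examples of tie layer $j$ hold with threshold $a_{p(j)}+\epsilon/2$, and the scale examples hold with threshold $1/2$. □

**Lemma 11.** *For $R\ge R_0(m)$ we have $|V_*|\le R^{-m}\,2^BQP_J$.*

**Proof.** A function in $V_*$ is determined by the following data.

1. Its restriction to the spare layer, with $2^B$ choices.
2. Its restriction to the test layer. This layer has $O_m(R^{m+2})$ points in dimension $m+1$, so by Lemma 1 there are $O_m(R^{(m+2)(m+1)})$ choices.
3. For each comb, the number of teeth that are identically $0$, and whether some tooth is split. There are at most $(2R+4)^J=O_m(R^{2m})$ choices.
4. Its restrictions to the split teeth. There are at most $J-1$ such teeth, so there are at most $P_{J-1}$ choices.

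By (4.4) and (4.5),

$$\frac{|V_*|}{2^BQP_J}=O_m\!\left(R^{(m+2)(m+1)+2m-m(m-1)-8m}\right)=O_m(R^{2-2m}).$$

Since $m\ge3$, this is at most $R^{-m}$ for large $R$. □

**Proof of Theorem 7.** Property 1 follows from Lemmas 10 and 11. Property 2 follows from Lemma 9, where $x(c_0,c)$ is the image of the test point $(c_0,c)$. Property 3 holds for the images of the points $i\rho$ of the spare layer, since that layer shares neither its weight nor its threshold with another layer.

For Property 4, the set $S_0$ is explicit. In each comb, a binary search finds the first tooth, if any, whose point $y=(W,\ldots,W)$ is positive. The comb has a split tooth exactly when this tooth exists and its point $y=0$ is negative. □

# Chapter 5. Simulating the $\mathrm{RCH}_C$-Oracle

**Theorem 12.** *Fix $d\ge90$. Suppose a randomized algorithm, given $n$ and a set $S$ of examples with $V(S)\ne\emptyset$, runs in time $poly(|S|,\log n)$ and outputs the weights of a halfspace. Suppose the distribution of this halfspace is within total variation distance $1/2$ of the uniform distribution on $V(S)$. Then NP = RP. This holds even if the algorithm is only required to work for $|S|\le s(d)$, for a suitable constant $s(d)$.*

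**Proof.** Take an instance $\alpha,\beta,\gamma$ of the problem in Lemma 4. We may assume $\alpha,\beta\le\gamma$. Put $M=\gamma$ and $R=\max(3M^2,R_0(6))$. Consider the following conditions on the six variables $y,w,x,x',z,z'$:

$$y\le M,\qquad x=y+M,\qquad x'=x+1,\qquad z\le Mx,\qquad z'=z+y,$$

$$x\mid z,\qquad x'\mid z',\qquad\alpha(z-My)+\beta w=\gamma .$$

Counting each equation twice, there are ten inequalities, so this is a $(6,R)$-system. By Lemma 5, every solution has $z=xy=y^2+My$, and hence $\alpha y^2+\beta w=\gamma$. Conversely, every positive solution $(y,w)$ of this equation extends to a solution of the system.

Apply Theorem 7 with $n=R^{10}$, and run the algorithm on $S_0$ for its allotted time. Decode the output by Property 4, and accept only if the result is a solution of the system. If there is no solution, we never accept. If there is one, then by Property 1 we accept with probability at least $1/2-R^{-6}\ge1/3$. So an NP-complete problem is in RP. □

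# Chapter 6. Learning with Few Calls to the $\mathrm{RCH}_C$-Oracle

In this chapter we prove the lower bound.

**Theorem 13.** *Let $h=\lceil k/2\rceil$ and $r=\lfloor d/(135h)\rfloor$. Suppose $r\ge1$ and $n\ge n_0(d)$. There are a target and a teacher such that, with probability at least $1/2$, **RanHalv**$(k)$ asks $\Omega_d(n^{r/80})$ queries.*

In Section 6.1 we build a system in which $h$ random solutions can be cut off by a halfspace that contains few other solutions. In Section 6.2 we turn it into a strategy for the teacher.

## 6.1 Points near a Product of Moment Curves

Let $M$ be the largest integer with $(3M^2)^{10}\le n$, and let $R=3M^2$. Then $M=\Theta(n^{1/20})$.

A *block* has the $6h+3$ variables $x,x',y_0,\ldots,y_{2h}$ and $z_i,z_i'$ for $0\le i<2h$. Its conditions are

$$M+1\le x\le2M,\qquad x'=x+1,\qquad y_0=M,$$

and, for $0\le i<2h$,

$$z_i\le Mx,\qquad z_i'=z_i+y_i,\qquad x\mid z_i,\qquad x'\mid z_i',\qquad 0\le2My_{i+1}-z_i\le2M-1 .$$

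These are $10h+6$ inequalities and $4h$ divisibilities.

Put $\xi=x/(2M)\in(1/2,1]$. By Lemma 5 and induction on $i$, we have $y_i\le M$, $z_i=xy_i$ and $y_{i+1}=\lceil\xi y_i\rceil$. So each of the $M$ values of $x$ extends to exactly one solution of the block. All entries of this solution are in $[1..R]$, and

$$0\le y_i-M\xi^i\le i. \tag{6.1}$$

Our system consists of $r$ blocks on disjoint variables. It is an $(m,R)$-system with $m=r(6h+3)$, and $15m\le135rh\le d$. Let $U$ be its solution set. We write $\xi_\ell(a)$ and $y_{\ell i}(a)$ for the values in block $\ell$ of a solution $a$.

**Lemma 14.** *For large $M$, one can assign to every tuple $a^1,\ldots,a^h\in U$ a vector $(c_0,c)\in[-R..R]^{m+1}$ such that:*

1. *$c_0+c^Ta^s\ge2$ for $s=1,\ldots,h$.*
2. *If $a,a^1,\ldots,a^h$ are independent and uniform in $U$, then*

$$\Pr[c_0+c^Ta>-2]\le\pi\stackrel{def}{=}C_dM^{-r/4},$$

*where $C_d\ge1$ depends only on $d$.*

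**Proof.** For each block $\ell$ define

$$p_\ell(\xi)=\prod_{s=1}^h(\xi-\xi_\ell(a^s))^2=\sum_{i=0}^{2h}p_{\ell i}\xi^i .$$

Then $\sum_i|p_{\ell i}|\le4^h$. Let $\Lambda(a)=\sum_{\ell,i}\lfloor Mp_{\ell i}\rfloor\,y_{\ell i}(a)$. By (6.1) and $y_{\ell i}\le M$, every $a\in U$ satisfies

$$\Big|\Lambda(a)-M^2\sum_\ell p_\ell(\xi_\ell(a))\Big|\le DM,\qquad\text{where }D=r(2h+1+2h4^h).$$

Define $(c_0,c)$ by $c_0+c^Ta=DM+2-\Lambda(a)$. These coefficients are integers of size $O_d(M)$, so they lie in $[-R..R]$ for large $M$. Every $p_\ell$ vanishes at $\xi_\ell(a^s)$, which proves the first statement.

Now suppose $c_0+c^Ta>-2$. The polynomials are nonnegative, so for every $\ell$,

$$p_\ell(\xi_\ell(a))<\frac{2D+4}M. \tag{6.2}$$

For different blocks these events are independent. Fix a block and condition on $\xi=\xi_\ell(a)$. We have $p_\ell(\xi)=0$ with probability at most $h/M$. For each $s$, the expectation of $|\xi-\xi_\ell(a^s)|^{-1/2}$, counted as $0$ when the two values are equal, is at most

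$$\frac2M\sum_{i=1}^M\sqrt{\frac{2M}i}\le4\sqrt2<6 .$$

So the expectation of $p_\ell(\xi)^{-1/4}$, with the same convention, is at most $6^h$. By Markov's inequality, (6.2) has probability at most

$$\frac hM+6^h\left(\frac{2D+4}M\right)^{1/4}=O_d(M^{-1/4}).$$

Multiplying over the $r$ blocks proves the second statement. □

## 6.2 The Strategy of the Teacher

Apply Theorem 7 to this system, and let $s=|S_0|=O_d(1)$.

The teacher cannot simply hand $S_0$ to the learner, because it may return only counterexamples. Moreover, the majority may agree with all of $S_0$ while most of the voters do not. We will see that this happens rarely, and the teacher answers such trials with the spare points.

We first describe a procedure that does not refer to a target.

> Procedure **Teacher**
>
> Choose $\nu$ uniformly from $[1..2^B]$. Set $A\leftarrow U$ and $I\leftarrow[1..2^B]$. Answer each query $g=Maj(f_1,\ldots,f_k)$ by the first rule that applies.
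>
> 1. If $g$ disagrees with an example in $S_0$, return that example.
> 2. If at least $h$ of the $f_i$ are in $V(S_0)$, take the first $h$ of them.
>    - If one of them is in $V_*$, fail. Otherwise they lie in parts $V_{a^1},\ldots,V_{a^h}$. Take $(c_0,c)$ from Lemma 14.
>    - Delete from $A$ every $a$ with $c_0+c^Ta>-2$.
>    - If $|A|<|U|/2$, fail. Otherwise return $(x(c_0,c),0)$.
> 3. Otherwise repeat the following.
>    - If $|I|=1$, fail.
>    - Let $i$ be the largest element of the lower half of $I$, and replace $I$ by the half that contains $\nu$.
>    - If $g(x_i^{sp})\ne[i\ge\nu]$, return $(x_i^{sp},[i\ge\nu])$.

Figure 6.1: The strategy of the teacher.

Every returned example disagrees with $g$. For rule 2 this holds because, by Property 2, at least $h\ge k/2$ voters have value $1$ at $x(c_0,c)$. Also, for every $a\in A$, every function in $V_a$ with position $\nu$ is consistent with all the answers so far. So the learner can always make its next query.

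We run **RanHalv**$(k)$ against this procedure for

$$T=\left\lfloor\frac1{20\cdot2^h\pi}\right\rfloor=\Omega_d(n^{r/80})$$

trials, or until the procedure fails.

**Claim 15.** *The expected fraction of $U$ that is deleted during the run is at most $1/20$. The procedure fails in rule 2 with probability at most $3/20$.*

**Proof.** Fix the history before a trial. Let $S$ be the learner's set of examples, and let $V'=V(S)\cap V(S_0)$. Let $\varphi>0$ be the fraction of the $2^B$ positions that agree with the examples returned by rule 3.

By Property 3, $V'$ contains at most a $\varphi$ fraction of each part, and exactly a $\varphi$ fraction of $V_a$ for each $a\in A$. So $|V'|\ge\varphi Z|U|/2$. By Property 1, a uniform element of $V'$ lies in any given $V_a$ with probability at most $2/|U|$, and in $V_*$ with probability at most $2R^{-m}$.

Condition on the set of indices $i$ with $f_i\in V(S_0)$. These $f_i$ are independent and uniform in $V'$. If there are at least $h$ of them, each tuple $(a^1,\ldots,a^h)$ occurs with probability at most $2^h/|U|^h$. By Lemma 14, the expected fraction of $U$ deleted in this trial is at most $2^h\pi$. The probability that rule 2 meets a function in $V_*$ is at most $2hR^{-m}\le2^h\pi$.

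Summed over $T$ trials, each of these two bounds is at most $1/20$. By Markov's inequality, more than half of $U$ is deleted with probability at most $1/10$. □

**Claim 16.** *For $n\ge n_0(d)$, the procedure fails in rule 3 with probability at most $1/4$.*

**Proof.** Fix the history before a trial. Let $\eta$ be the largest fraction of $V(S)$ that disagrees with a single example of $S_0$. Put $h'=k-h+1$, so $h'>k/2$.

If $f_1,\ldots,f_{h'}$ all disagree with that example, then so does $g$. Hence rule 1 is used with probability at least $\eta^{h'}$.

Rule 3 is used only if at least $h'$ voters are outside $V(S_0)$. Each voter is outside with probability at most $s\eta$. Therefore, in every trial,

$$\Pr[\text{rule 3}]\le2^k(s\eta)^{h'}\le2^ks^k\Pr[\text{rule 1}].$$

Once an example has been returned, all later voters agree with it. So rule 1 is used at most $s$ times in the whole run, and the expected number of uses of rule 3 is at most $2^ks^{k+1}$.

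Given the queries, the answers and the intervals so far, $\nu$ is uniform in $I$. So each halving of $I$ ends the loop with conditional probability $1/2$, and the expected total number of halvings is at most $2^{k+1}s^{k+1}$. A failure requires $B$ halvings, so it has probability at most $2^{k+1}s^{k+1}/B$. Since $k\le d$ and $s=O_d(1)$, this is $O_d(1/\log n)$. □

**Proof of Theorem 13.** Choose $a^*$ uniformly from $U$, independently of the run. Let the target be a function in $V_{a^*}$ with position $\nu$, fixed in advance for each pair $(a^*,\nu)$. The actual teacher follows the procedure as long as the procedure does not fail and its answers agree with the target. After that it gives any legal answers.

By Claim 15, $a^*$ is deleted with probability at most $1/20$. So by Claims 15 and 16, with probability at least

$$1-\frac1{20}-\frac3{20}-\frac14>\frac12,$$

the procedure does not fail and $a^*$ stays in $A$. In this case the first $T$ queries all receive true counterexamples. By averaging, some fixed pair $(a^*,\nu)$ achieves this probability. □

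**Corollary 17.** *If $\lceil k/2\rceil\le d/135$ and $n\ge n_0(d)$, then (2.1) holds, and so $T_k(d,n)=n^{\Theta(d/k)}$. For each fixed $d\ge135$, the least $k$ for which $T_k(d,n)=poly(\log n)$ lies between $d/135$ and $\lceil c_1(d+2)\rceil$.*

**Proof.** We have $r>d/(270h)$. So for large $n$, Theorem 13 gives $T_k(d,n)\ge n^{d/(21600h)}$. The upper bounds are in Theorem 6. □

# Chapter 7. Open Problems

For fixed $d\geq 135$, $k\le d/135$ and large $n$, we have found the exponent of $T_k(d,n)$ up to a constant factor. The following questions remain.

1. What is the smallest dimension in which $T_1(d,n)$ is not polynomial in $\log n$? It is at most $135$.
2. What is the best constant in the exponent? In particular, can one call in each trial cost $n^{(1-o(1))d}$ queries?
3. In which dimensions below $90$ can the $\mathrm{RCH}_C$-oracle be simulated in polynomial time?

It would also be interesting to know how $T_k(d,2)$ depends on $k$. Our construction needs a long side of the grid and does not apply there.
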